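# Local Bounds on the Equilibrium of Preventive and Reactive Cyber Defense Dynamics: An Inverse-Square Law on Undirected Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—Zheng, Lu and Xu bounded the equilibrium of preventive and reactive cyber defense dynamics in terms of node degrees, and asked when such bounds are tight. We study the best possible bounds on the equilibrium fraction of compromised nodes that use the statistics of all radius-$r$ neighborhoods. Let $\alpha$, $\beta$ and $\gamma$ be the parameters of pull-based attacks, reactive defense and push-based attacks. On undirected networks, the optimal worst-case gap between the upper and lower bounds is $\Theta(1/r^2)$ when $\alpha=0$ and either $\beta/\gamma=2$ or $\beta/\gamma>\sqrt{2+\sqrt5}$. It is exponentially small in $r$ for all other parameters, except possibly when $\alpha=0$ and $\beta/\gamma=\sqrt{2+\sqrt5}$. For $\gamma\le\beta$, an explicit reduced model achieves error $O(1/r^2)$ on every undirected network, with an absolute constant. On directed networks with $\alpha=0$, no radius improves on the trivial worst-case gap.

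*Index Terms*—Cybersecurity dynamics, equilibrium bounds, local information, color refinement, spectral radius

## I. Introduction

Preventive and reactive cyber defense dynamics describes how the probability that each computer is compromised evolves under push-based and pull-based attacks. Zheng, Lu and Xu [1] showed that the dynamics converges throughout the parameter universe. The long-run security of a network can therefore be summarized by the equilibrium fraction of compromised nodes.

Computing this fraction requires the whole attack structure, which is hard to obtain. Both [1] and its predecessor [2] give bounds built from node degrees. The experiments in [1] show that these bounds can be very loose when there are no pull-based attacks, and that paper asks under which circumstances they are tight.

We ask how tight *any* local bound can be. Suppose the defender knows how often each radius-$r$ neighborhood occurs in the network. For $r=1$ this already includes the degree distribution. Let $\Delta_r$ be the smallest worst-case gap between an upper and a lower bound computed from this information. Table I summarizes the answer, with $\lambda_0=\sqrt{2+\sqrt5}\approx2.058$.

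TABLE I. THE OPTIMAL GAP FOR FIXED PARAMETERS.

| Parameters | Undirected networks | Directed networks |
|---|---|---|
| $\alpha>0$ | $e^{-\Omega(r)}$ | $e^{-\Omega(r)}$ |
| $\alpha=0$, $\beta/\gamma\in(0,2)\cup(2,\lambda_0)$ | $e^{-\Omega(r)}$ | $1/(1+\beta)$ |
| $\alpha=0$, $\beta/\gamma\in\{2\}\cup(\lambda_0,\infty)$ | $\Theta(r^{-2})$ | $1/(1+\beta)$ |
| $\alpha=0$, $\beta/\gamma=\lambda_0$ | $O(r^{-2})$, exact order open | $1/(1+\beta)$ |

**Our contributions.** First, we show that merging the nodes that $r$ rounds of color refinement cannot distinguish changes the equilibrium by $O(1/r^2)$ in root mean square. This holds on all undirected networks when $\gamma\le\beta$. It needs no assumption on the size, the degrees or the distance from the epidemic threshold. By comparison, iterating the degree-based upper bound $r$ times can leave an error of order $1/r$.

Second, we prove a matching lower bound in the third row of Table I, using forests of bounded degree. The construction rests on a variant of a theorem of Shearer: for every $\lambda>\lambda_0$, some infinite caterpillar carries a solution of the $\lambda$-eigenvalue recursion that stays between two positive constants.

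Third, we show that this lower bound cannot be extended to any other fixed parameters, apart from the one open case, and that the upper bound fails on directed networks.

Section II defines the model and the optimal gap. Section III collects preliminaries, and Section IV presents the results. Section V discusses related work, and Section VI concludes. The theorems are proved in the Appendix.

## II. Modeling Local Bounds on the Equilibrium

Let $G=(V,E)$ be a finite simple graph with $n$ nodes, adjacency matrix $A$ and (in-)neighborhoods $N_v$. It is undirected unless stated otherwise, and need not be connected. The dynamics of [1] is
$$\frac{di_v}{dt}=-\beta i_v+\Big[1-(1-\alpha)\prod_{u\in N_v}(1-\gamma i_u)\Big](1-i_v),\tag{1}$$
where $\beta,\gamma\in(0,1]$. We take $\alpha\in[0,1)$, since the network plays no role when $\alpha=1$. Let $i^*$ be the largest equilibrium, which is the limit from the all-compromised state. Put $\bar i(G)=\frac1n\sum_vi_v^*$.

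The *$r$-ball* of $v$ is the subgraph induced by the nodes within distance $r$ of $v$, rooted at $v$. The *$r$-profile* of $G$ is the distribution of the isomorphism type of the $r$-ball of a uniformly random node.

*Definition 1 (optimal gap):*
$$\Delta_r=\sup\{|\bar i(G)-\bar i(H)|:\ G\text{ and }H\text{ have the same }r\text{-profile}\}.$$

Valid upper and lower bounds that depend only on the parameters and the $r$-profile have worst-case gap at least $\Delta_r$. The supremum and infimum of $\bar i$ over the networks with a given profile attain this gap. For directed networks we define $\Delta_r^{\rm dir}$ in the same way. Distances then ignore edge directions, but balls retain them.

**Summary of notations.** We write $\lambda=\beta/\gamma$. For functions on $V$, operations and inequalities are pointwise, $\mathbb E$ is the average over nodes, $\langle u,u'\rangle=\mathbb E[uu']$, and $\|u\|^2=\mathbb E[u^2]$. The letters $c,C$ denote positive constants that may change from line to line.

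## III. Preliminaries

### A. A Change of Variables

Put $x(y)=(1-e^{-\gamma y})/\gamma$, and define $Y$ by $x(Y)=1/(1+\beta)$. On $[0,Y)$ let
$$g(y)=-\frac1\beta\log\Big(1-\frac{\beta x(y)}{1-x(y)}\Big),\qquad q(y)=\frac{g(y)}y,\qquad h=g^{-1}.$$
Taking logarithms shows that $i_v=x(y_v)$ is an equilibrium of (1) exactly when
$$g(y)=b+Wy,\tag{2}$$
with $W=A/\lambda$ and $b=-\log(1-\alpha)/\beta\ge\alpha$. We call $b$ the *source*. The map $x$ is 1-Lipschitz, and the following properties hold.

- **(G1)** $q$ is convex, $q(0)=1$ and $q'\ge1/2$.
- **(G2)** $g(y)\le y/(1-2y)$ for $y<1/2$, and hence $h(s)\ge s/(1+2s)$.
- **(G3)** If $\gamma\le\beta$, then $Y\le2$, $x(y)\ge y/2$ and $g(y)\le2/(Y-y)$.

Indeed, $o=x/(1-x)$ satisfies $o'=(1+o)(1+(1-\gamma)o)$. So all derivatives of $o$ and $g$ are nonnegative, $g'(0)=1$, and $g''(0)=2-\gamma+\beta\ge1$. Now (G1) follows from $q(y)=\int_0^1g'(sy)\,ds$. The other two properties follow from $g\le x/(1-(1+\beta)x)$ and $x\le y$, together with $x'=1-\gamma x\ge1/2$ when $\gamma\le\beta$.

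### B. Color Refinement

Let $\Pi_0=\{V\}$. Two nodes share a cell of $\Pi_{j+1}$ if they share a cell of $\Pi_j$ and have equally many neighbors in each cell of $\Pi_j$. Thus $\Pi_1$ groups the nodes by degree. With cells named recursively by these counts, the cell of $v$ in $\Pi_r$ is determined by its $r$-ball.

For cells $K,L\in\Pi_r$, let $n_{KL}$ be the average number of neighbors in $L$ of a node in $K$. The *reduced model of order $r$* is
$$\frac{di_K}{dt}=-\beta i_K+\Big[1-(1-\alpha)\prod_L(1-\gamma i_L)^{n_{KL}}\Big](1-i_K).$$
Let $i^{(r)}$ be its largest equilibrium, viewed as a function on $V$. The mean $\mathbb E[i^{(r)}]$ is determined by the $(r+1)$-profile.

## IV. New Results

### A. Preparation

We consider (2) for any nonnegative matrix $W$ and any source $b\ge0$. A vector $u\in[0,Y)^V$ is a *subsolution* if $g(u)\le b+Wu$, and a *supersolution* if the reverse inequality holds. The map $T(u)=h(b+Wu)$ is monotone. Hence $T^j(Y\mathbf 1)$ decreases to the largest solution $y^b$, which dominates every subsolution. In particular, $y^b$ increases with $b$ and $W$, and $y^b\downarrow y^0$ as $b\downarrow0$.

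*Lemma 1:* Every subsolution $u$ lies below every strictly positive supersolution $y$. This also holds for node-dependent sources.

*Proof:* Suppose $s=\max_v u_v/y_v>1$, attained at $v$. Then $g(u_v)>sg(y_v)\ge b_v+(Wu)_v$, a contradiction. ∎

If $W$ is symmetric, $y>0$ and $\omega=(Wy)/y$, then
$$|\langle Wu,u'\rangle|\le\tfrac12\mathbb E[\omega(u^2+u'^2)].\tag{3}$$
This is the Schur test. It follows from $2|u_vu'_w|\le u_v^2y_w/y_v+u_w'^2y_v/y_w$.

*Lemma 2:* Let $0\le b<b'$. Then $(b/b')y^{b'}\le y^b\le y^{b'}$. If $W$ is symmetric, then $\|y^{b'}-y^b\|^2\le2(b'-b)$.

*Proof:* The vector $(b/b')y^{b'}$ is a subsolution for $b$, which gives the first claim. For the second we may assume $b>0$. Write $y=y^b$, $y'=y^{b'}$ and $z=y'-y$. By (G1),
$$b'-b+Wz=q(y)z+y'\big(q(y')-q(y)\big)\ge q(y)z+z^2/2.$$
Multiply by $z$, average, and apply (3) with $\omega\le q(y)$. This gives $\|z\|^3\le\mathbb E[z^3]\le2(b'-b)\|z\|$. ∎

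*Lemma 3:* Let $b>0$ and $\rho_b=1-\frac14\sqrt{\min(b,1)}$. For any nonnegative $W$,
$$0\le T^j(Y\mathbf 1)-y^b\le Y\rho_b^{\,j}\log\big(Y(2+1/b)\big).$$

*Proof:* At $y=h(b+s)$, convexity of $q$ gives
$$\frac{d\log y}{d\log s}=\frac{q-b/y}{q+yq'}\le\frac{q-b/y}{2q-1}.$$
We claim that the last expression is at most $\rho_b$, and it suffices to check $b\le1$. If $y\ge\sqrt b$, use $q\ge1+\sqrt b/2$. If $y<\sqrt b$, the expression is at most $\max(1-\sqrt b,1/2)$.

Thus $T$ contracts the distance $\max_v|\log(u_v/u'_v)|$ by the factor $\rho_b$. The initial distance is at most $\log(Y/h(b))$, and (G2) finishes the proof. ∎

### B. An Upper Bound for All Undirected Networks

*Theorem 1:* There are absolute constants $c,C>0$ such that, for every undirected network, all parameters with $\gamma\le\beta$, and all $r\ge1$,
$$\|i^*-i^{(r)}\|\le\varepsilon_r:=Cr^{-2}\exp(-c\,r\,\alpha^{1/4}).$$
Consequently $\mathbb E[i^{(r)}]\pm\varepsilon_r$ are valid bounds on $\bar i(G)$, and $\Delta_{r+1}\le2\varepsilon_r$.

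**Remark.** Two natural alternatives do worse when $\alpha=0$. The iterated upper bound $T^r(Y\mathbf 1)$ equals $h^r(Y)=\Theta(1/r)$ on a cycle with $\lambda=2$, where the equilibrium is zero.

Node-by-node lower bounds can fail altogether. Suppose $2\sqrt{d-1}\le\lambda<d$, and take a $d$-regular network of girth greater than $2r+1$. Its equilibrium is a positive constant independent of $r$. But each of its $r$-balls also occurs in a finite tree of spectral radius below $\lambda$, whose equilibrium is zero. So no positive lower bound on $i_v^*$ follows from the ball of $v$. Theorem 1 avoids this obstacle by using the frequencies of the balls.

### C. A Matching Lower Bound

*Theorem 2:* Fix $\beta,\gamma$ with $\lambda=2$ or $\lambda>\lambda_0$. There are constants $c,C>0$ such that for every $r\ge1$ there are two forests $G,H$ with degrees at most $C$, the same size and the same $r$-profile, for which
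$$\bar i(G)-\bar i(H)\ge c/r^2\qquad\text{whenever }0\le\alpha\le c/r^4.$$
In particular, $\Delta_r=\Theta(1/r^2)$ when $\alpha=0$.

**Remark.** For these $\beta,\gamma$, both the exponent $2$ and the crossover radius $\alpha^{-1/4}$ in Theorem 1 are therefore optimal.

The bounds in [1] also use the spectral radius of $A$ and the extreme values $i_{\min},i_{\max}$ of the trajectory. These do not help. When $\alpha=0$, both forests have $i_{\min}=0$ and $i_{\max}=1$ from the all-compromised state. Adding the same sufficiently large fixed star to both makes their spectral radii equal.

### D. The Rest of the Parameter Universe

*Theorem 3:* Suppose that $\alpha>0$, or that $\alpha=0$ and $\lambda\in(0,2)\cup(2,\lambda_0)$. Then $\Delta_r\le Ce^{-cr}$, with constants depending only on $\alpha,\beta,\gamma$.

*Theorem 4:* If $\alpha>0$, then $\Delta_r^{\rm dir}\le Ce^{-cr}$, with constants depending only on $\alpha,\beta,\gamma$. If $\alpha=0$, then $\Delta_r^{\rm dir}=1/(1+\beta)$ for every $r$. This is the gap of the trivial bounds $0\le\bar i\le1/(1+\beta)$.

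## V. Related Work

The closest results are the degree-based bounds of [1], [2], whose tightness [1] compares numerically. Later papers extend the convergence theorem of [1] to a unified model [3] and to time-dependent parameters [4]. For the related $N$-intertwined model, Van Mieghem, Omic and Kooij [5] give continued-fraction upper bounds, which correspond to the iterates $T^r(Y\mathbf 1)$. A network-independent bound on that model's decay in time, at or below the threshold, is proved in [6]. We know of no earlier determination of the optimal gap for either model.

Reduced models are not new. Order one is the degree-correlated mean field of [7], adapted to (1). Devriendt and Van Mieghem [8] treat arbitrary partitions and bound the error in the number of infective links. The reduction is exact for equitable partitions [9]. Theorem 1 bounds the error in the equilibrium itself, at every stage of refinement and uniformly over undirected networks.

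The constant $\lambda_0$ comes from Hoffman's work on limit points of spectral radii [10]. Shearer [11] used caterpillars to show that every larger number is a limit point. The Perron vectors of his caterpillars are summable [12], whereas we need a vector bounded away from zero. Lemma 4 obtains one by replacing his greedy rule with a feedback rule. The decomposition behind Theorem 3 is in the spirit of the classification of graphs of small spectral radius [13].

Lemmas 1 and 3 use standard arguments for monotone subhomogeneous maps. The proof of Theorem 1 borrows the idea of Caccioppoli and Combes–Thomas estimates [14], with the refinement level playing the role of distance.

## VI. Conclusion

On undirected networks without pull-based attacks, and with $\beta/\gamma>\lambda_0$, a radius of order $\varepsilon^{-1/2}$ is necessary and sufficient to determine the compromised fraction within $\varepsilon$. On directed networks without pull-based attacks, no radius suffices.

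Two problems remain. One is the order of $\Delta_r$ at $\alpha=0$, $\beta/\gamma=\lambda_0$. The other is to find practical constants in Theorem 1, since those produced by our proof are large.

## Appendix

### A. Proof of Theorem 1

In this part $\gamma\le\beta$, and all constants are absolute. Let $W$ be any symmetric nonnegative matrix. Take successively finer partitions of its index set. Let $\mathcal F_j$ be the space of functions constant on the cells of the $j$th partition, and let $P_j$ be the operator that averages over those cells. Call the sequence *admissible* if $W\mathcal F_j\subseteq\mathcal F_{j+1}$ for all $j\ge0$. Put $e_j(b)=\|y^b-P_jy^b\|$, which is nonincreasing in $j$.

*Proposition 1:* For every admissible sequence, $b\ge0$ and $r\ge1$,
$$e_r(b)\le Cr^{-2}\exp\big(-cr\min(b,1)^{1/4}\big).$$

*Proof:* For $0<b\le16$ write $y=y^b$, and define
$$z_j=y-P_jy,\qquad d_j=z_{j-1}-z_j,\qquad w=q(y)-1+\sqrt b,$$
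$$\Psi_j=\mathbb E[wz_j^2],\qquad S(s)=\sum_{j\ge s}\Psi_j\quad(s>0\text{ real}).$$
Since $w\ge\sqrt b$ and $e_j$ is nonincreasing, for integers $m\ge1$ we have
$$e_{\lceil s\rceil+m}^2\le S(s)/(m\sqrt b).\tag{4}$$

*Step 1: a crude bound.* Admissibility gives $T^j(Y\mathbf 1)\in\mathcal F_j$. So $|z_j|\le Cb^{-1}\rho_b^{\,j}$ by Lemma 3.

Let $j\ge1$. On a cell of level $j$ the function $W\mathbf 1$ is constant, and $cb\le y\le2$. Hence $g(y)=b+Wy$ varies on the cell by a factor of at most $C/b$. If $y_-$ is the minimum of $y$ on the cell, (G3) gives
$$|z_j|\le Y-y_-\le2/g(y_-)\le C/(b\,g(y)).$$
Therefore $w|z_j|\le4q(y)|z_j|\le Cb^{-2}$. Summing over $j$,
$$S(s)\le Cb^{-4}\rho_b^{\,s}.\tag{5}$$

*Step 2: an energy inequality across levels.* Let $\omega=(Wy)/y=q(y)-b/y$. For $j<k$ we have $WP_jy\in\mathcal F_k$, so
$$\langle WP_jy,P_ky\rangle=\langle WP_jy,y\rangle=\mathbb E[\omega\,y\,P_jy].$$
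For $j=k\ge1$ the left side equals $\mathbb E[\omega\,y\,P_jy]-J_j$, where admissibility gives
$$J_j=\langle WP_jy,z_j\rangle=\langle Wd_j,d_{j+1}\rangle.$$
Define $\Gamma_{jk}=\mathbb E[\omega\,(P_jy)\,z_k]$ for $j\le k$. Let $I$ be a finite set of positive integers, and put $u=\sum_{j\in I}P_jy$. By (3),
$$0\le\mathbb E[\omega u^2]-\langle Wu,u\rangle=\sum_{j\in I}(J_j-\Gamma_{jj})-2\sum_{j<k\text{ in }I}\Gamma_{jk}.\tag{6}$$
Since $z_k$ is orthogonal to $\mathcal F_k$, we may subtract $q(P_ky)-b/P_ky$ from $\omega$ in the definition of $\Gamma_{jk}$. By convexity, the slope of $q$ between $y$ and $P_ky$ is at least $(q(y)-1)/y$. Hence
$$\Gamma_{jk}\ge\mathbb E\Big[z_k^2\,\frac{P_jy}{y}\Big(q(y)-1+\frac b{P_ky}\Big)\Big]\ge0.\tag{7}$$

*Step 3: comparison with a stronger source.* Let $b\le1$, and let primes denote the same objects for the source $16b$. Lemma 2 gives $y\le y'\le16y$, and so $w\le w'$. Fix $j<k$. Each node falls into one of three cases.

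- If $P_jy\ge y/32$ and $P_ky\le32y$, the coefficient of $z_k^2$ in (7) is at least $c(q(y)-1+b/y)$. This is at least $cw$, because $q(y)-1\ge y/2$ and $y/4+b/y\ge\sqrt b$.
- If $P_ky>32y$, then $P_ky'>2y'$. So $|z_k|\le P_ky'\le2|z'_k|$.
- If $P_jy<y/32$ and $P_ky\le32y$, then $P_jy'<y'/2$. So $|z_k|\le31y\le62|z'_j|$.

Together these give
$$\Psi_k\le C(\Gamma_{jk}+\Psi'_j+\Psi'_k).\tag{8}$$

Now fix integers $K,m\ge1$, and divide the integers above $K$ into consecutive blocks of length $m$. Apply (6) to the union of each two consecutive blocks, and add the results. The sum of $\Gamma_{jk}$ over all pairs with $j$ in one block and $k$ in the next is then at most
$$\sum_{j>K}|J_j|\le\sum_{j>K}\mathbb E[(1+w)d_j^2]\le e_K^2+4S(K).$$
Here we used (3), $\omega\le1+w$, the orthogonality of the $d_j$, and $d_j^2\le2z_{j-1}^2+2z_j^2$. Summing (8) over the same pairs and dividing by $m$ gives
$$S(K+m+1)\le C\Big(\frac{e_K^2+S(K)}m+S'(K)\Big).\tag{9}$$

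*Step 4: induction on the source.* Put $t=b^{-1/4}$ and $\sigma_b(u)=t^5S(ut)$ for real $u>0$. Then $t^5S'(ut)=32\sigma_{16b}(2u)$. We derive two recursions for $b\le1$.

First take $m=\lceil Mt\rceil$ and $K=\lceil ut\rceil+m$, where $M\ge4$ is a constant. By (4), $e_K^2/m\le S(ut)/M^2$. Also $K+m+1\le(u+3M)t$. For $M$ large enough and $N=3M$, (9) gives
$$\sigma_b(u+N)\le\tfrac14\sigma_b(u)+C\sigma_{16b}(2u).\tag{10}$$

Next take $m=\lceil t\rceil$ and any $K\ge\lceil ut\rceil+m$. Lemma 2 and (4) give
$$e_K(b)^2\le2e_K(16b)^2+60b\le tS'(ut)+60t^{-4}.$$
So (9) becomes $S(K+m+1)\le C\big(t^{-5}+S'(ut)+S(K)/t\big)$. Start from $K=\lceil ut\rceil+m$, where $S(K)\le Ct^{16}$ by (5), and apply this inequality 21 times. The final index is at most $(u+66)t$, so
$$\sigma_b(u+66)\le C\big(1+\sigma_{16b}(2u)\big).\tag{11}$$

For $1<b\le16$, (5) gives $\sigma_b(u)\le C2^{-u/N}$. Fix one constant $C_0$ that is valid here and in (10) and (11). Put $B=4C_0$, and choose $u_0>132$ with $B\,2^{-(u_0-132)/N}\le1$. We claim that
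$$\sigma_b(u)\le B\,2^{-(u-u_0)/N}\qquad(0<b\le16,\ u\ge u_0).\tag{12}$$
This holds for $b>1$. Suppose it holds for $16b$. Then (11) gives $\sigma_b(u_0)\le2C_0=B/2$, which proves (12) on $[u_0,u_0+N]$ because $\sigma_b$ is nonincreasing. Since $C_02^{-u_0/N}\le1/4$, (10) carries (12) from $u$ to $u+N$. This proves the claim.

*Step 5: conclusion.* Suppose $0<b\le1$ and $r\ge(u_0+3)t$. Apply (4) with $s=r-3t$ and $m=\lceil t\rceil$, and then (12). We obtain
$$e_r(b)^2\le Ct^{-4}2^{-r/(Nt)}\le Cr^{-4}e^{-cr/t},$$
as required.

If instead $0\le b<b_1:=((u_0+3)/r)^4\le1$, then $e_r(b)\le e_r(b_1)+\sqrt{2b_1}\le C/r^2$ by Lemma 2. This suffices because $rb^{1/4}$ is bounded. The case $r<u_0+3$ follows from $y\le2$, and the case $b>1$ from Lemma 3. ∎

*Proof of Theorem 1:* Color refinement is admissible for $W=A/\lambda$. The equilibrium equation of the reduced model is (2) with the symmetric nonnegative matrix $\widehat W=P_rWP_r$. Let $y$ and $\hat y$ be the largest solutions for $W$ and $\widehat W$.

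Consider $W\oplus\widehat W$ on two copies of $V$. At levels $j\le r$ use the spaces $\{(f,f):f\in\mathcal F_j\}$, and at higher levels use all functions. This sequence is admissible, because $\widehat Wf=Wf$ for $f\in\mathcal F_{r-1}$.

Proposition 1 provides a single $f$ such that $\|y-f\|$ and $\|\hat y-f\|$ are both at most $Cr^{-2}\exp(-cr\alpha^{1/4})$. The theorem follows since $x$ is 1-Lipschitz. ∎

### B. Proof of Theorem 2

From here on, constants may depend on the parameters.

*Lemma 4:* Let $\lambda=2$ or $\lambda>\lambda_0$. There are bounded integers $n_k\ge0$ and numbers $c\le\phi_k\le C$ such that
$$\phi_{k-1}+\phi_{k+1}+n_k\phi_k/\lambda=\lambda\phi_k\qquad(k\ge1).\tag{13}$$

*Proof:* For $\lambda=2$ take $n_k=0$ and $\phi_k=1$. Otherwise write $\lambda=\mu+1/\mu$ with $\mu>1$, and put $\kappa=1/(\mu^2-\mu^{-2})$. The condition $\lambda>\lambda_0$ says exactly that $\kappa<1$.

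Start from $\xi_1=\zeta_1=1/2$ and $\phi_0=\lambda/2$, and define
$$\phi_k=\xi_k+\zeta_k,\qquad\xi_{k+1}=\mu(\xi_k-n_k\kappa\phi_k),\qquad\zeta_{k+1}=(\zeta_k+n_k\kappa\phi_k)/\mu.$$
Then $\phi_{k-1}=\xi_k/\mu+\mu\zeta_k$, and (13) holds for any choice of the $n_k$.

Put $p_k=\xi_k/\phi_k$ and $I_k=\xi_k\zeta_k=\phi_k^2p_k(1-p_k)$. A step of the recursion has two parts. It first subtracts $\kappa$ from $p$ exactly $n_k$ times, keeping $\phi$ fixed. It then multiplies the odds $p/(1-p)$ by $\mu^2$, keeping $I$ fixed. A subtraction lowers $I$ exactly when it starts from $p<p^+:=(1+\kappa)/2$.

Define $p^-$ by dividing the odds of $p^+$ by $\mu^2$. Then $p^->\kappa$, since this inequality is equivalent to $1+1/\kappa>\mu^2$. Choose $n_k$ as the least nonnegative integer such that
$$p_k-n_k\kappa<\begin{cases}p^+&\text{if }I_k\le1,\\p^-&\text{if }I_k>1.\end{cases}$$
The value of $p$ never falls below $\min(1/2,p^--\kappa)$, and its odds never exceed $\mu^2$ times those of $p^+$. So $p$ stays in a compact subinterval of $(0,1)$, $n_k\le1/\kappa$, and $1/C\le I_{k+1}/I_k\le C$.

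If $I_k\le1$, all subtractions at step $k$ start from $p\ge p^+$, so $I_{k+1}\ge I_k$. Thus $I_{k+1}\ge\min(I_k,1/C)$ always. If $I_{k-1}>1$, then $p_k<p^+$, so $I_{k+1}\le I_k$. Thus $I_{k+1}\le\max(I_k,C^2)$ always. Hence $I_k$, and therefore $\phi_k$, stays between two positive constants. ∎

*Proof of Theorem 2:* Let $Q_M$ be the path on nodes $1,\dots,M$ with $n_k$ leaves attached to node $k$. Form $Q_M^+$ by joining node $1$ to the center, labeled $0$, of a star with $\lceil\lambda^2\rceil+1$ leaves. With $L=2r+2$, put
$$G=Q_{3L}^+\sqcup Q_L,\qquad H=Q_L^+\sqcup Q_{3L}.$$
Give each leaf the position of its neighbor. The $r$-ball of a node at position at most $r+1$ does not depend on the length of the path. The $r$-ball of any other node does not depend on the presence of the star. So $G$ and $H$ have the same size, which is $O(L)$, and the same $r$-profile.

Let $\alpha=0$. Extend $\phi$ to $Q_M$ by the value $\phi_k/\lambda$ on the leaves at $k$. Then $W\phi\le\phi$, so every small multiple of $\phi$ is a supersolution. By Lemma 1 the equilibrium on $Q_M$ is zero. Since $Q_L^+$ is a subgraph of $Q_{3L}^+$, monotonicity and (G3) give
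$$\bar i(G)-\bar i(H)\ge\frac cL\sum_{k=L+1}^{2L}y_k,\tag{14}$$
where $y$ is the largest solution on $Q_{3L}^+$.

We bound $y$ from below by a subsolution. For $0\le k\le3L+1$ and a small constant $\delta>0$, put
$$R_k=\sum_{j=k}^{3L}\frac1{\phi_j\phi_{j+1}},\qquad u_k=\delta L^{-4}\phi_kR_k^2.$$
Then $u_{3L+1}=0$ and $u_k\le C\delta L^{-2}$. For $1\le k\le3L$, (13) gives
$$u_{k-1}+u_{k+1}+\frac{n_k}\lambda u_k-\lambda u_k=\frac{\delta(R_{k-1}-R_{k+1})}{L^4\phi_k}\ge\frac{c\delta}{L^4}.$$
Give the leaves at $k$ the value $h(u_k/\lambda)$, so that (2) holds at them. By (G2), the nonlinear terms in (2) at node $k$ are $O(u_k^2)=O(\delta^2L^{-4})$. For small $\delta$, the subsolution inequality therefore holds at $k$.

The star has spectral radius above $\lambda$, so a small fixed multiple of its Perron vector is a subsolution on it. For small $\delta$, its value at the center exceeds $u_0$. Using these values on the star gives a subsolution on all of $Q_{3L}^+$.

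Hence $y_k\ge u_k\ge c/L^2$ for $k\le2L$, and (14) proves the theorem for $\alpha=0$. For $\alpha\le c/r^4$ with $c$ small, Lemma 2 shows that at least half of this gap remains. ∎

### C. Proofs of Theorems 3 and 4

If $\alpha>0$, both theorems follow from Lemma 3, because $T^r(Y\mathbf 1)_v$ is determined by the $r$-ball of $v$. So let $\alpha=0$.

*Proof of Theorem 3:* Let $F$ be the path on $2\ell+1$ nodes, with one extra leaf at its center if $\lambda>2$. As $\ell\to\infty$, its spectral radius tends to $2$ without the leaf and to $\lambda_0$ with it [10]. Fix $\ell\ge1$ so that this radius exceeds $\lambda$. Then (2) has a positive solution on $F$.

Call a node *two-sided* if two non-backtracking walks of length $\ell$ leave it along different edges. Call it *hot* if it is two-sided and, in the case $\lambda>2$, has degree at least three.

A hot node is the image of the center under a locally injective homomorphism from $F$. Transfer the solution on $F$ to the network by taking maxima over preimages, and zero elsewhere. Local injectivity makes this a subsolution. So there is a constant $\eta>0$ such that, in every network, $y\ge\eta$ at the hot nodes and, by (2), at their neighbors.

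*Step 1: cutting long paths.* Fix an integer $R\ge1$. If $\lambda<2$, let $\widetilde G=G$. If $\lambda>2$, call a node *deep* when all nodes within distance $R$ of it have degree two. Obtain $\widetilde G$ by deleting all edges at deep nodes.

At a node of degree two, $y$ is at most $2/\lambda$ times its largest neighboring value. So $y\le Y(2/\lambda)^R$ at both ends of every deleted edge. It follows that $y$ is a subsolution on $\widetilde G$ for the source $Y(2/\lambda)^R$. It also dominates the equilibrium on $\widetilde G$. By Lemma 2,
$$|\bar i(G)-\bar i(\widetilde G)|\le Ce^{-cR}.\tag{15}$$
The $j$-ball in $\widetilde G$ is determined by the $(j+R+1)$-ball in $G$. When $\lambda>2$, no path in $\widetilde G$ has $2R+1$ consecutive nodes of degree two.

*Step 2: structure.* Call the components left after removing the hot nodes of $\widetilde G$ *pieces*. On a path, every node at least $\ell$ steps from both ends is two-sided. Inside a piece such a node has degree two, and cannot exist if $\lambda<2$. So pieces have diameter at most $D=2\ell+2R$.

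Call a piece *pendant* if at most one edge joins it to hot nodes. Suppose instead that two edges do, and connect them by a path inside the piece. This walk extends without backtracking for $\ell$ steps beyond both hot ends. So the nodes of the path are two-sided but not hot. Hence $\lambda>2$, they all have degree two, and they form the whole piece.

*Step 3: contraction.* Let $\widetilde G,\widetilde H$ be two networks cut in this way, with largest solutions $y,y'$. Suppose their balls of radius $2D+R+\ell+4$ around $v$ agree, and identify them. All hot nodes and pieces used below then agree. Put $z=\max(y-y',0)$.

Suppose a pendant piece is attached to the hot node $u$. Apply Lemma 1 on the piece to $\min(1,y'_u/y_u)\,y$ and $y'$, treating the edge from $u$ as a source. This gives
$$z_w\le y_wz_u/y_u\quad\text{for every }w\text{ in the piece}.\tag{16}$$

Let $\epsilon=\eta/(2+Y)$ and $\delta=\epsilon\eta/2$. Let $s_j\le1$ be the maximum of $z_u/(y_u+\delta)$ over the nodes within distance $j$ of $v$ that lie outside pendant pieces, or zero if there are none. Take such a node $u$ with $z_u>0$, where $j\le D+R$. By (2),
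$$q(y_u)z_u+y'_u\big(q(y_u)-q(y'_u)\big)\le(Wz)_u.\tag{17}$$

Suppose first that $u$ is hot. By (G1), the slope of $q$ between $y'_u$ and $y_u$ is at least $(q(y_u)-1)/y_u\ge q(y_u)/(2+Y)$. So the left side of (17) is at least $(1+\epsilon)q(y_u)z_u$. Every neighbor $w$ satisfies $z_w\le s_{j+1}(1+\epsilon/2)y_w$, either by $y_w\ge\eta$ or by (16). Therefore
$$z_u\le\frac{1+\epsilon/2}{1+\epsilon}\,s_{j+1}y_u.$$

If $u$ is not hot, then $\lambda>2$ and $u$ has exactly two neighbors, both outside pendant pieces. Now (17) gives $z_u\le s_{j+1}(y_u+2\delta/\lambda)$.

Since $y_u\le Y$, the two cases give $s_j\le\theta s_{j+1}$ for a constant $\theta<1$. So $s_{D+1}\le\theta^R$. Together with (16), this gives $z_v\le C\theta^R$, unless $v$ lies in a piece that is a whole component. In that case $z_v=0$. By symmetry, $|y_v-y'_v|\le C\theta^R$.

Finally, let $G,H$ have the same $r$-profile. Choose $R$ as large as possible with $2D+2R+\ell+5\le r$, so that $R=\Theta(r)$ for large $r$. Couple uniformly random nodes of $G$ and $H$ so that their $r$-balls agree. Averaging the last bound and using (15) proves the theorem. ∎

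*Proof of Theorem 4:* Replace every node of a directed path or cycle by a layer of $d$ nodes, with all edges from each layer to the next. Let $G$ be the layered path with $L+M$ layers. Let $H$ be the disjoint union of the layered path with $L$ layers and the layered cycle with $M$ layers. For $L,M\ge2r+3$, their $r$-profiles agree.

The equilibrium on a layered path is zero, by induction over the layers. On the layered cycle, for $d>\lambda$, it is the constant $y$ with $q(y)=d/\lambda$, which tends to $Y$ as $d\to\infty$. Letting $M,d\to\infty$ gives $\bar i(H)-\bar i(G)\to1/(1+\beta)$. No larger gap is possible, since every equilibrium of (1) satisfies $\beta i_v\le1-i_v$. ∎
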